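# Factorization of cyclically stationary reciprocal chains with finitely many states

Claude

*Autonomous unpublished manuscript*

**Abstract**

A reciprocal chain with a positive density has the factorizing reciprocal property. We ask whether invariance under cyclic shifts can replace positivity. For chains with $N\ge4$ terms and $q\ge8$ states, it can if and only if $N$ is divisible by $\operatorname{lcm}(1,\dots,q)$. The same holds for $2\le q\le7$ if $N\ge q^2(q+5)$. This is derived from a structure theorem, valid for all $q\ge2$ and $N\ge q^2(q+5)$: apart from at most $q^2$ exceptional steps, a cyclically stationary reciprocal chain has the bridges of a homogeneous Markov chain, and it factorizes exactly when all periods of that Markov chain divide $N$. We give applications to reversible chains and to finite state processes on the circle.

*Keywords:* Conditional independence; Hammersley–Clifford theorem; Markov random field; Reciprocal chain; Stationarity; Transfer matrix.

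2020 Mathematics Subject Classification: Primary 60G60. Secondary 60G10; 60J10; 62H22.

## 1. Introduction

This paper deals with reciprocal chains whose distribution is invariant under cyclic shifts. We ask whether this symmetry forces the distribution to factorize, and find that the answer depends on the divisors of the length of the chain. We begin with the earlier work.

Reciprocal chains go back to Chay [6]. Erhardsson [7] placed them in a general theory of reciprocal random fields. He showed that $X=\{X_t;\ t=0,\dots,n\}$ is a reciprocal chain if and only if it has the global reciprocal property $G[\delta]$ with respect to $\delta=\{0,n\}$, which is the global Markov property on the cycle graph with $N=n+1$ nodes. For $N\ge4$ and a finite state space, the stronger factorizing reciprocal property $F[\delta]$ means that

$$P(X_0=x_0,\dots,X_n=x_n)=\prod_{t=0}^{n}\phi_t(x_t,x_{t+1}),\qquad x_N=x_0, \tag{1.1}$$

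for some nonnegative functions $\phi_t$. By Theorem 5.2 in [7], a version of the Hammersley–Clifford theorem, $G[\delta]$ implies $F[\delta]$ when all these probabilities are positive. An example of Moussouris [11] shows that positivity cannot simply be omitted.

Several substitutes for positivity are known. Geiger et al. [8] characterized the factorizing distributions by polynomial identities together with a condition on the support. Sufficient conditions on the support were found by Chandgotia [3] for bipartite graphs, and by Kahle and Sullivant [10] for binary fields. The result closest to ours is due to Chandgotia et al. [4]: a stationary finite state Markov random field on $\mathbb Z$ is a Markov chain, whatever its support. On $\mathbb Z^2$, stationarity does not guarantee a nearest neighbour Gibbs representation; see Chandgotia and Meyerovitch [5].

For reciprocal chains, the natural counterpart of stationarity is invariance under cyclic shifts. The nonsingular Gaussian case is treated by Carli et al. [2]. In the finite state case, the theorem of [4] does not apply, since the periodic extension of $X$ is in general not a Markov random field on $\mathbb Z$. Its proof relies on recurrence, whereas on a finite cycle a pattern may occur only once.

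Our main result, Theorem 4.2, gives the following answer for $q\ge8$ and $N\ge4$:

> Every cyclically stationary reciprocal chain with $N$ terms and $q$ states satisfies $F[\delta]$ if and only if $\operatorname{lcm}(1,\dots,q)$ divides $N$.

With eight states, for instance, factorization is automatic exactly for $N=840,1680,2520,\dots$. For $2\le q\le7$ the divisibility condition is still necessary, and it is sufficient if $N\ge q^2(q+5)$. This leaves finitely many pairs $(q,N)$. We show that $(3,6)$ is a true exception, and do not decide the others. If $q\ge8$, $N\ge q+2$, and the divisibility condition fails, there is even a cyclically stationary reciprocal chain which is not a limit of factorizing ones (Theorem 4.3).

The sufficiency comes from a description of individual chains with $N\ge q^2(q+5)$. We single out the transitions which lie on a circuit that can be traversed $q$ times in a row. All but at most $q^2$ steps of the chain use such transitions (Theorem 3.1), and these are governed by one stochastic matrix (Theorem 3.2). The chain factorizes if and only if the period of each class of this matrix divides $N$ (Theorem 4.1).

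There are two further consequences. If the chain is also reversible and $N\ge q^2(q+5)$, it suffices that $N$ is even (Theorem 5.1). In continuous time there is no obstruction: a stationary reciprocal process on the circle, with finitely many states and continuous in probability, is given by a matrix semigroup (Theorem 5.2). The classification of stationary Gaussian reciprocal processes on an interval was begun by Jamison [9].

Section 2 fixes the notation. Section 3 contains the structure theory, and Section 4 the results on factorization. The two applications are given in Section 5.

## 2. Preliminaries

### 2.1. Reciprocal chains

Let $S$ be a set with $q\ge2$ elements, called states, and let $N=n+1\ge4$. An $S$-valued sequence $X=\{X_t;\ t=0,\dots,n\}$ is a *reciprocal chain* if

$$\{X_t;\ j<t<l\}\perp\{X_t;\ t<j\text{ or }t>l\}\mid\{X_j,X_l\}\qquad\forall\,0\le j<l\le n. \tag{2.1}$$

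This agrees with Definition 5.1 in [7], by Theorem 5.1 there. We do not require that every state is attained.

We call $X$ *cyclically stationary* if $(X_1,\dots,X_n,X_0)$ has the same distribution as $(X_0,\dots,X_n)$. We extend $X$ to $\mathbb Z$ by $X_{t+N}=X_t$.

**Remark 2.1.** Ordinary stationarity on $\{0,\dots,n\}$ does not imply $F[\delta]$ for any $N\ge4$. Let $X$ be uniform on the $2N$ binary sequences $(x_0,\dots,x_n)$ which change value at most once. For $N=4$ this is the example in [11]. The vectors $(X_0,\dots,X_{n-1})$ and $(X_1,\dots,X_n)$ have the same distribution. Given $X_j$ and $X_l$, one of the two collections in (2.1) is deterministic, so $X$ is reciprocal. Each pair $(X_t,X_{t+1})$, $0\le t\le n$, takes all four values, so (1.1) would force all $2^N$ sequences to have positive probability.

### 2.2. Walks

A *walk* of length $|w|=k\ge0$ is a sequence $w=(w_0,\dots,w_k)$ of states. It has $k$ *steps*, and the step from position $i$ uses the *transition* $(w_i,w_{i+1})$. We identify transitions with walks of length one. The *type* of $w$ is the triple $(w_0,w_k,k)$.

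If $u$ ends where $v$ begins, $uv$ denotes their concatenation, of length $|u|+|v|$. A *subwalk* consists of consecutive steps. A walk is *closed* if $w_0=w_k$, and $w^j$ then denotes its $j$-fold repetition. If $uv$ is closed, $vu$ is called a *rotation* of it. A *circuit* is a closed walk of length $k\ge1$ with $w_0,\dots,w_{k-1}$ distinct. Circuits have length at most $q$, and every closed walk of positive length has a circuit as a subwalk. A *configuration* is a closed walk of length $N$.

Let $s\ge1$. If $|w|\ge qs$, two of the states $w_0,w_s,\dots,w_{qs}$ coincide, so $w$ has a closed subwalk of length $js$ with $1\le j\le q$. By repeatedly deleting such subwalks we obtain a walk of length less than $qs$, with the same end states as $w$ and the same length modulo $s$. We call this *shortening $w$ modulo $s$*.

For a cyclically stationary $X$ and a walk $w$ of length $k\le N$, put

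$$f(w)=P(X_0=w_0,\dots,X_k=w_k).$$

We call $w$ *admissible* if $|w|\le N$ and $f(w)>0$. Subwalks of admissible walks are admissible, and every admissible walk is the beginning of an admissible configuration. On configurations, $f$ is invariant under rotation.

### 2.3. Transfer matrices

For a nonnegative matrix $M$ indexed by states, write $M(w)=\prod_{i<|w|}M(w_i,w_{i+1})$. We call $M$ a *transfer matrix* for $X$ if $f(x)=M(x)$ for all configurations $x$. Distributions of this form are also known as cyclic Markov chains; see Albenque [1].

Let $\sigma$ denote rotation by one step. If a probability mass function $Q$ has the form (1.1), then

$$\prod_{r=0}^{n}Q(\sigma^rx)=\Phi(x),\qquad\text{where }\ \Phi(a,b)=\prod_{t=0}^n\phi_t(a,b). \tag{2.2}$$

Taking $N$th roots, we see that a cyclically stationary $X$ satisfies $F[\delta]$ if and only if it has a transfer matrix. A transfer matrix is positive on each admissible transition. Hence, under $F[\delta]$,

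$$\text{every configuration which uses only admissible transitions is admissible.} \tag{2.3}$$

## 3. Persistent circuits and defects

In this section, $X$ is a cyclically stationary reciprocal chain.

**Definition 3.1.** A circuit $C$ is *persistent* if $C^q$ is admissible. A transition is *regular* if it is used by some persistent circuit. A step whose transition is not regular is a *defect*.

**Definition 3.2.** Let $\Gamma$ be the directed graph formed by the states and transitions of the persistent circuits. Each of its edges lies on a circuit in $\Gamma$, so $\Gamma$ is a disjoint union of strongly connected graphs. These are the *classes* of $X$. The *period* of a class is the greatest common divisor of the lengths of its closed walks. It is at most $q$.

**Example 3.1.** Let $2\le a\le q$, where $a$ does not divide $N$, and identify $\mathbb Z_a$ with a subset of $S$. Define the *charge* of a step from $b$ to $b'$ as $b'-b-1\in\mathbb Z_a$. Let $x$ be the configuration with $x_t=t \bmod a$ for $0\le t\le n$, and let $X$ be a uniformly chosen rotation of $x$. One step of $X$ has charge $\kappa=-N\ne0$, and all the others have charge $0$.

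The total charge between times $j$ and $l$ is $X_l-X_j-(l-j)$. Hence $X_j$ and $X_l$ reveal which of the two arcs between $j$ and $l$ is free of charge, and they determine $X$ on that arc. So (2.1) holds. If $N>q^2$, there is one class, of period $a$, and the charged step is a defect.

For the rest of this section we assume that

$$N\ge q^2(q+5). \tag{3.1}$$

In particular, $N\ge7q^2$. The reciprocal property is used only through the next lemma. Its first part is the analogue on the cycle of the exchange property behind the topological Markov fields of [4] and the Markov cocycles of [5].

**Lemma 3.1.** (i) *If $w$ and $w'$ have the same type and $|uwv|\le N$, then*

$$f(uwv)f(w')=f(uw'v)f(w). \tag{3.2}$$

*In particular, an admissible walk remains admissible when a subwalk is replaced by an admissible walk of the same type.*

(ii) *If $AuBv$ is an admissible configuration, where $A$ and $B$ are closed walks of equal length, then $AAuv$ is an admissible configuration.*

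*Proof.* (i) Let $k=|w|$. The claim is trivial if $k\le1$ or $k=N$. Otherwise, let $H$ be the event that $X$ follows $u$ during $[-|u|,0]$ and $v$ during $[k,k+|v|]$. By periodicity, $H$ depends only on $X_k,\dots,X_N$. Stationarity and (2.1) give

$$f(uwv)=f(w)\,P(H\mid X_0=w_0,\,X_k=w_k),$$

and the same identity holds with $w'$ in place of $w$. This gives (3.2). If the conditioning event has probability zero, both sides of (3.2) vanish.

(ii) The walks $uB$ and $Au$ are admissible and have the same type. Replace the former by the latter. $\square$

Since configurations may be rotated, (ii) applies to any two closed subwalks $A$ and $B$ of equal length which have no step in common. It deletes $B$, doubles $A$, and keeps all other steps. We say that $B$ is *traded* for a copy of $A$.

**Lemma 3.2.** *Let $C$ be a circuit of length $s$, and let $C^kuwv$ be an admissible configuration with $k\ge q$. If $w'$ is obtained by shortening $w$ modulo $s$, then $C^{k'}uw'v$ is an admissible configuration for some $k'\ge k$.*

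*Proof.* Each closed subwalk to be deleted has length $js$ with $j\le q$, so it can be traded for a copy of $C^j$. $\square$

**Lemma 3.3.** (i) *Mark at most $q+1$ steps of an admissible configuration. By trades and a rotation, it can be turned into an admissible configuration $C^qy$, where $C$ is a circuit and $y$ contains all the marked steps.*

(ii) *For every admissible transition $e$ there is an admissible configuration $C^ky$, where $C$ is a circuit, $k\ge q$, $y$ uses $e$, and $|y|<2q|C|$.*

*Proof.* (i) Divide the configuration into $\lfloor N/q\rfloor\ge q^2+5q$ blocks of $q$ steps, and a remainder. At least $q^2$ blocks have no marked step. Each of these contains a circuit, and $q$ of the circuits have the same length. Call one of these $C$, and trade the other $q-1$ for copies of $C$.

(ii) Apply (i) with one marked step, which uses $e$. Then use Lemma 3.2 to shorten the parts of $y$ before and after this step. $\square$

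**Lemma 3.4.** *Every walk in $\Gamma$ of length at most $N-3q^2$ is admissible.*

*Proof.* We first note that, for a walk $w$ and a circuit $C$,

$$wC^q\text{ admissible and }|w|+k|C|\le N-q^2\quad\Rightarrow\quad wC^k\text{ admissible}. \tag{3.3}$$

Indeed, extend $wC^q$ to an admissible configuration $wC^qv$, and shorten $v$ by Lemma 3.2. The result is $wC^{k'}v'$ with $|v'|<q^2$, so $k'>k$. In particular, $C^{q+1}$ is admissible if $C$ is persistent. Hence all rotations of a persistent circuit are persistent.

We show by induction on $|w|$ that, for each walk $w$ in $\Gamma$ with $|w|\le N-3q^2$, there is a circuit $C$ such that $wC^q$ is admissible. For $|w|=0$ this follows from the preceding remark.

Suppose that $wC^q$ is admissible, that $e$ is a regular transition, and that $|we|\le N-3q^2$. Choose a persistent circuit $E$ which begins with $e$, and put $s=|C|$ and $t=|E|$. Let $\ell$ be the least multiple of $st$ which exceeds $qt$, so that $\ell\le2q^2$. By (3.3), both $wC^{\ell/s}$ and $E^{\ell/t}$ are admissible. Since $C^{\ell/s}$ and $E^{\ell/t}$ have the same type, $wE^{\ell/t}$ is admissible. As $\ell/t\ge q+1$, this walk begins with $we(E')^q$, where $E'$ is a rotation of $E$. $\square$

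The next lemma links defects to arithmetic.

**Lemma 3.5.** *Let $C$ be a circuit of length $s$. Let $C^quDv$ be an admissible configuration, where $D$ is a closed walk whose length is divisible by $s$. Then $D$ has no defects.*

*Proof.* We first prove the following claim: if $C^quB^sv$ is an admissible configuration, where $u$ and $v$ are any walks and $B$ is any closed walk, then $B$ has no defects.

We use induction on $|B|$, the case $|B|=0$ being trivial. Write $B=wEw'$, where $E$ is a circuit, of length $t$ say. Trading the last $s-1$ of the $s$ displayed copies of $E$ for copies of the first, we get the admissible configuration

$$C^q\,uw\,E^s\,w'(ww')^{s-1}v. \tag{3.4}$$

Since $t\le q$, we may trade $E^s$ for a copy of $C^t$. This gives $C^{q}(C^tu)(ww')^sv$, so $ww'$ has no defects, by the induction hypothesis.

It remains to show that $E$ is persistent. Apply Lemma 3.2 to the two walks between $C^q$ and $E^s$ in (3.4). We get an admissible configuration $C^ku'E^sv'$ with $ks>N-3q^2\ge q^2$. Let $j\ge0$ be the largest integer with $js<q$. Then $jts<q^2<ks$, so $j$ copies of $C^t$ can be traded for copies of $E^s$. Thus $E^{(j+1)s}$ is admissible, and $(j+1)s\ge q$. The claim follows.

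Now let $D$ be as in the lemma, and write $D=wew'$, where $e$ is any of its transitions. Shorten $u$, $w$, $w'$ and $v$ by Lemma 3.2. Keeping the notation, we have an admissible configuration $C^kuDv$ in which $s$ divides $|D|$, $|D|<2q^2$, and $ks>N-4q^2\ge3q^2$.

Trade $C^{|D|/s}$ for a copy of $D$. At least $q$ copies of $C$ remain, and $DD$ contains the closed walk $ew'w$, whose length is divisible by $s$. Apply Lemma 3.2 to $w'w$ and to the two walks between $ew'w$ and the power of $C$. We get an admissible configuration $C^{k_1}u_1Bv_1$ with $|u_1|,|v_1|<qs$. Here $B$ is closed, begins with $e$, and has length divisible by $s$ and at most $qs$. By (3.1),

$$k_1s-(s-1)|B|=N-|u_1|-|v_1|-s|B|>N-2q^2-q^3\ge qs.$$

We can therefore trade $s-1$ copies of $C^{|B|/s}$ for copies of $B$ and still keep $C^q$. By the claim, $e$ is regular. $\square$

**Theorem 3.1.** *Let $X$ be a cyclically stationary reciprocal chain with $N\ge q^2(q+5)$. Then every admissible configuration has at most $q^2$ defects.*

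*Proof.* Otherwise, some admissible configuration has $q+1$ defects which leave the same state. Mark them, and let $C^qy$ be as in Lemma 3.3(i). Two of the marked steps have positions in $y$ which are congruent modulo $|C|$. The subwalk between these positions is closed, has length divisible by $|C|$, and begins with a defect. This contradicts Lemma 3.5. $\square$

**Theorem 3.2.** *Let $X$ be a cyclically stationary reciprocal chain with $N\ge q^2(q+5)$. There is a stochastic matrix $M$, indexed by the states of $\Gamma$ and positive exactly on the regular transitions, such that:*

(i) *for walks $w$ in $\Gamma$ with $|w|\le N$, the ratio $f(w)/M(w)$ depends only on the type of $w$;*

(ii) *for configurations $x$ in $\Gamma$, the ratio $f(x)/M(x)$ depends only on the class which contains $x$.*

*Proof.* We treat each class $\Gamma_0$ separately. The method is to connect walks of the same type by replacements of bounded length, as with the generalized pivot property in [5].

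Fix a circuit $C$ in $\Gamma_0$, with length $s$ and initial state $c$. Consider the directed graph whose nodes are the pairs $(a,i)$, where $a$ is a state of $\Gamma_0$ and $i\in\mathbb Z_s$. It has an edge from $(a,i)$ to $(b,i+1)$ whenever $(a,b)$ is regular. A walk in $\Gamma_0$ has a unique lift from each node above its initial state. The $s$th power of a closed walk lifts to a closed walk, so every edge lies on a closed walk. Hence the connected component $K$ of $o=(c,0)$ is strongly connected.

Let $K_a$ be the set of nodes of $K$ above $a$. The edges of $K$ above a transition $(a,b)$ form a bijection from $K_a$ to $K_b$, so all the sets $K_a$ have the same cardinality $h\ge1$. For $\alpha\in K$, let $u_\alpha$ and $v_\alpha$ be the projections to $\Gamma_0$ of shortest walks from $o$ to $\alpha$ and from $\alpha$ to $o$. Both have length less than $qs$.

Let $\varepsilon$ be an edge of $K$ from $\alpha$ to $\beta$, above the transition $e$. Then $u_\alpha e$ has the same type as $C^iu_\beta$ for some $i\ge0$. Both walks are admissible by Lemma 3.4, and we define

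$$m(\varepsilon)=f(u_\alpha e)/f(C^iu_\beta)>0.$$

Suppose that a walk in $\Gamma_0$ of length at most $N$ starts at $c$, and that its lift from $o$ ends at $\gamma$. Working from left to right, and making one replacement $u_\alpha e\to C^iu_\beta$ for each edge $\varepsilon$ of the lift, we turn it into a walk of the form $C^ju_\gamma$. We call this its *reduction*. By (3.2), each replacement divides the value of $f$ by $m(\varepsilon)$.

Let $w$ and $w'$ be walks in $\Gamma_0$ of the same type, with initial state $a$ and length at most $2q^2$. For $\alpha\in K_a$, let $m_\alpha(w)$ be the product of $m$ along the lift of $w$ from $\alpha$. The walks $u_\alpha w$ and $u_\alpha w'$ are admissible by Lemma 3.4, and have the same reduction. Together with (3.2), this gives

$$\frac{f(w)}{f(w')}=\frac{f(u_\alpha w)}{f(u_\alpha w')}=\frac{m_\alpha(w)}{m_\alpha(w')}\qquad\forall\alpha\in K_a.$$

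Define $M(e)$ as the geometric mean of $m$ over the $h$ edges of $K$ above $e$. Then $\prod_{\alpha\in K_a}m_\alpha(w)=M(w)^h$, so $f(w)/f(w')=M(w)/M(w')$. This proves (i) for lengths up to $2q^2$. By (3.2), it also shows that $f/M$ is unchanged when a subwalk of length at most $2q^2$ is replaced by a walk in $\Gamma_0$ of the same type.

Next, let $w$ be a walk in $\Gamma_0$ from $a$ with $2q^2<|w|\le N$, and fix $\alpha\in K_a$. Let the lift of $w$ from $\alpha$ be at $\beta$ after $2qs$ steps, and end at $\gamma$. The first $2qs$ steps of $w$ can be replaced by $v_\alpha C^iu_\beta$ for some $i\ge0$. Reducing the part after $v_\alpha$, we arrive at $v_\alpha C^ju_\gamma$. These replacements preserve $f/M$, and the result depends only on the type of $w$. This proves (i).

If $w$ is a configuration, the result is a configuration which visits $c$. Rotation preserves $f/M$, and all configurations which start at $c$ have the same type. This proves (ii).

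Finally, let $\lambda$ be the Perron eigenvalue of $M$ on $\Gamma_0$, and $r$ a positive right eigenvector. Replacing $M(a,b)$ by $M(a,b)r(b)/(\lambda r(a))$ makes $M$ stochastic and preserves (i) and (ii). $\square$

**Remark 3.1.** By (i), any stretch of $X$, conditioned on its end states and on having no defects, is a bridge of the homogeneous Markov chain with transition matrix $M$. Conditioning on the rest of $X$ as well makes no difference, by (2.1).

## 4. The factorizing reciprocal property

**Theorem 4.1.** *For a cyclically stationary reciprocal chain $X$ with $N\ge q^2(q+5)$, the following conditions are equivalent:*

(i) *$X$ satisfies $F[\delta]$.*

(ii) *With probability one, $X$ has no defects.*

(iii) *The period of each class of $X$ divides $N$.*

*Proof.* (ii) $\Rightarrow$ (iii). Any transition of a class is used by some admissible configuration. By (ii), this configuration is a closed walk of length $N$ within the class.

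(ii) $\Rightarrow$ (i). Take $M$ from Theorem 3.2. On each class, multiply $M$ by the $N$th root of the constant in part (ii) of that theorem. Put $M=0$ on all transitions which are not regular. The result is a transfer matrix.

For the remaining two implications, let $e$ be an admissible transition. We must show that $e$ is regular. Take $C^ky$ from Lemma 3.3(ii), and let $C$ have length $s$ and initial state $c$. Then $y$ is a closed walk at $c$ which uses $e$, and $ks>N-2q^2\ge5q^2$.

(i) $\Rightarrow$ (ii). In $y^s$, shorten modulo $s$ the parts before and after one occurrence of $e$. This gives a closed walk $D$ at $c$ which uses $e$, with $|D|=js<2q^2$ for some $j$. The configuration $C^{k-j}Dy$ is admissible by (2.3), and $k-j\ge q$. By Lemma 3.5, $e$ is regular.

(iii) $\Rightarrow$ (ii). Let $p$ be the period of the class of $C$. It divides both $s$ and $N$, and hence also $|y|$. The lengths of the closed walks at $c$ in $\Gamma$ form an additive semigroup with greatest common divisor $p$, so their residues form the subgroup of $\mathbb Z_s$ generated by $p$. There are therefore closed walks $z$ and $z'$ at $c$ in $\Gamma$ such that

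$$|z|\equiv-|y|,\qquad |z'|\equiv|y|\pmod s.$$

After shortening, both have length less than $qs$. The walk $z'C^qz$ then has length $js<3q^2$ for some $j$, so it is admissible by Lemma 3.4. It has the same type as $C^j$, and $j<k$. Hence $C^{k-j}z'C^qzy$ is admissible, and so is its rotation

$$C^q\,(zy)\,C^{k-j}z'.$$

The closed walk $zy$ has length divisible by $s$, so $e$ is regular by Lemma 3.5. $\square$

**Theorem 4.2.** *Let $q\ge2$ and $N\ge4$, and assume that $q\ge8$ or $N\ge q^2(q+5)$. The following conditions are equivalent:*

(i) *Every cyclically stationary reciprocal chain with $N$ terms and $q$ states satisfies $F[\delta]$.*

(ii) *$N$ is divisible by $\operatorname{lcm}(1,\dots,q)$.*

*The implication* (i) $\Rightarrow$ (ii) *holds for all $q\ge2$ and $N\ge4$.*

*Proof.* (i) $\Rightarrow$ (ii). Let $a$ be the least positive integer which does not divide $N$, and suppose that $a\le q$. Note that $a\le N-1$. Let $X$ be as in Example 3.1, and let $r\in\{1,\dots,a-1\}$ be the remainder of $N$ modulo $a$. The charged step uses the transition $(r-1,0)$.

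By the minimality of $a$, $r$ divides $N$. Thus $(0,1,\dots,r-1,0)^{N/r}$ is a configuration which uses only admissible transitions. It is not admissible, since it avoids the state $a-1$. By (2.3), $X$ does not satisfy $F[\delta]$.

(ii) $\Rightarrow$ (i). All periods are at most $q$, so they divide $N$. By Theorem 4.1, it remains to check that $\operatorname{lcm}(1,\dots,q)\ge q^2(q+5)$ for $q\ge8$. For $q=8,9,10$ this reads $840\ge832$, $2520\ge1134$ and $2520\ge1500$. For $q\ge11$ we have $2^q\ge q^2(q+5)$, and Nair [12] proved that $\operatorname{lcm}(1,\dots,q)\ge2^q$ for all $q\ge7$. $\square$

For small $q$, some lower bound on $N$ is needed.

**Example 4.1.** Let $q=3$ and $N=6=\operatorname{lcm}(1,2,3)$, and let $X$ be a uniformly chosen cyclic shift of $(0,1,0,1,2,2)$. This sequence agrees with its shifts by one, two and three steps exactly on $\{4\}$, $\{0,1\}$ and $\emptyset$, respectively. So the values at any two nonadjacent nodes of the cycle determine $X$, and (2.1) holds. The transition $(2,2)$ is admissible, but the configuration which is constantly $2$ is not. By (2.3), $F[\delta]$ fails.

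One might hope that factorization holds approximately when the divisibility condition fails. For $q\ge8$ it need not. We write $d_{TV}(P,Q)=\max_A|P(A)-Q(A)|$.

**Theorem 4.3.** *Let $q\ge8$ and $N\ge q+2$, and assume that $\operatorname{lcm}(1,\dots,q)$ does not divide $N$. There is a cyclically stationary reciprocal chain with $N$ terms and $q$ states whose distribution $\pi$ has the following properties:*

(i) *$\pi$ is not a limit of distributions which satisfy $F[\delta]$. In particular, it is not a limit of distributions of reciprocal chains with positive densities.*

(ii) *$d_{TV}(\pi,Q)\ge1-q/(N-1)$ for every cyclically stationary $Q$ which satisfies $F[\delta]$.*

*Proof.* If $5,6,7,8$ divide $N$, then so do $2,3,4$. Hence some $a\in\{5,\dots,q\}$ does not divide $N$. We use charges in $\mathbb Z_a$, as in Example 3.1, with $\kappa=-N\ne0$. Choose $\kappa_1\notin\{0,\kappa\}$ with $2\kappa_1\ne\kappa$. This excludes at most four values, so it is possible. With $\kappa_2=\kappa-\kappa_1$, the elements $0,\kappa_1,\kappa_2,\kappa$ are distinct.

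Let $x$ be the configuration with $x_t=t \bmod a$ for $0\le t\le n-1$ and $x_n=n+\kappa_1 \bmod a$. Its last two steps have charges $\kappa_1$ and $\kappa_2$, and all the others have charge $0$. Let $X$ be a uniformly chosen rotation of $x$.

The pair $(X_j,X_l)$ determines the total charge between $j$ and $l$. If this is $0$ or $\kappa$, a known arc between $j$ and $l$ is free of charge, and $X$ is determined on it. If it is $\kappa_1$ or $\kappa_2$, the node between the two charged steps is $l$ or $j$, respectively, and all of $X$ is determined. So $X$ is reciprocal.

Let $k=\lfloor(N-2)/a\rfloor\ge1$. For $0\le i\le k$, form $x^{(i)}$ from $x$ by deleting the first $ia$ steps and inserting $ia$ steps of charge $0$ between the two charged steps. Each transition is used equally often by $x^{(0)},\dots,x^{(k)}$, and their $(k+1)N$ rotations are all distinct. If $Q$ satisfies $F[\delta]$, then by (2.2),

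$$\prod_{r=0}^nQ(\sigma^rx^{(i)})=\prod_{r=0}^nQ(\sigma^rx)\qquad\forall\,0\le i\le k.$$

This identity is preserved under limits, and fails for $\pi$ when $i=1$. Together with Theorem 5.2 in [7], this proves (i).

If $Q$ is also cyclically stationary, the identity shows that the $k+1$ orbits have equal probability. The support of $\pi$ then has $Q$-probability at most $1/(k+1)\le a/(N-1)$, which proves (ii). $\square$

## 5. Reversible chains and continuous time

We call $X$ *reversible* if $(X_n,\dots,X_0)$ has the same distribution as $(X_0,\dots,X_n)$. A chain which is both reversible and cyclically stationary is invariant under all automorphisms of the cycle graph.

**Theorem 5.1.** *Let $q\ge2$ and $N\ge q^2(q+5)$. Every reversible, cyclically stationary reciprocal chain with $N$ terms and $q$ states satisfies $F[\delta]$ if and only if $N$ is even.*

*Proof.* For a reversible chain, the reversal of a persistent circuit is persistent. Each class therefore has a closed walk of length two, and its period is $1$ or $2$. If $N$ is even, Theorem 4.1 applies. If $N$ is odd, the counterexample in the proof of Theorem 4.2 has $a=2$. It is reversible, since $(0,1,0,\dots,1,0)$ is a palindrome. $\square$

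Now let $\{X_t;\ t\in\mathbb R\}$ be a process with $X_{t+1}=X_t$ for all $t$. We call it *reciprocal on the circle* if

$$\{X_u;\ s<u<t\}\perp\{X_u;\ t<u<s+1\}\mid\{X_s,X_t\}\qquad\forall\,s<t<s+1.$$

**Theorem 5.2.** *Let $\{X_t;\ t\in\mathbb R\}$ be stationary, continuous in probability, and reciprocal on the circle. Assume that it takes values in a finite set $S$, and that $P(X_0=b)>0$ for all $b\in S$. Then there is a real matrix $A$, with nonnegative off-diagonal entries, such that*

$$P(X_{t_1}=b_1,\dots,X_{t_k}=b_k)=\prod_{i=1}^k e^{(t_{i+1}-t_i)A}(b_i,b_{i+1}) \tag{5.1}$$

*whenever $t_1<\dots<t_k<t_{k+1}=t_1+1$ and $b_{k+1}=b_1$.*

*Proof.* For $N\ge4$, the sequence $X^{(N)}=\{X_{j/N};\ j=0,\dots,N-1\}$ is a cyclically stationary reciprocal chain. If $M$ is a transfer matrix for $X^{(kN)}$, then $M^k$ is one for $X^{(N)}$. Call a matrix *normalized* if it is block diagonal with respect to some partition of $S$, and each block has positive entries and constant row sums. We show that each $X^{(N)}$ has a unique normalized transfer matrix $M_N$.

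For existence, choose $k\ge q$ divisible by $\operatorname{lcm}(1,\dots,q)$. Take it so large that $kN\ge q^2(q+5)$ and $P(X_0=X_{1/(kN)}=b)>0$ for all $b$. By Theorem 4.2, $X^{(kN)}$ has a transfer matrix $M$, which we may take to vanish on the inadmissible transitions. Each admissible transition lies on an admissible configuration, so $M$ is block diagonal with irreducible blocks. Its diagonal is positive, so the blocks of $M^k$ are positive. Conjugation by a positive diagonal matrix preserves the property of being a transfer matrix, and conjugation by the Perron eigenvectors of the blocks normalizes $M^k$.

For uniqueness, let $M$ and $M'$ be normalized transfer matrices for $X^{(N)}$. They have the same blocks, since $a$ and $b$ lie in the same block exactly when $(a,b)$ is admissible. Within a block, the entrywise ratio $\rho=M'/M$ has product one along every configuration. Constant configurations give $\rho(a,a)=1$. The configurations $(c,a,b,c,\dots,c)$ then give $\rho(c,a)\rho(a,b)\rho(b,c)=1$. For a fixed $c$, it follows that $\rho(a,b)=r(b)/r(a)$, where $r=\rho(c,\cdot)$. Since $M'$ has constant row sums on the block, $r$ is a positive eigenvector of the block of $M$. So $r$ is constant, and $M=M'$.

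By uniqueness, $M_{kN}^k=M_N$ for all $k\ge1$. Hence $T(j/N)=M_N^j$ defines a semigroup indexed by the positive rationals. At rational times, (5.1) holds with $T(t)$ in place of $e^{tA}$. All the matrices $T(t)$ have the same blocks. On each block, $T(t)=\lambda^t\Pi(t)$, where $\lambda>0$ and $\Pi$ is a semigroup of positive stochastic matrices.

For distinct $a$ and $b$ in a block and rational $0<t<1/2$,

$$P(X_0=a,\,X_t=b)=\lambda\,\Pi(t)(a,b)\,\Pi(1-t)(b,a).$$

The left hand side tends to $0$ with $t$. The entries of $\Pi(1-t)=\Pi(1/2-t)\Pi(1/2)$ are bounded below by the least entry of $\Pi(1/2)$. Therefore $\Pi(t)\to I$ as $t\to0$.

In the maximum row sum norm, $\|\Pi(t+h)-\Pi(t)\|\le\|\Pi(h)-I\|$. So $\Pi$ extends to a continuous stochastic semigroup on $[0,\infty)$, which equals $e^{tL}$ for an intensity matrix $L$. Put $A=L+(\ln\lambda)I$ on each block. Then (5.1) holds at rational times, and by continuity in probability at all times. $\square$
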